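# Gaussian linear bilevel programs: the optimal value, a dual algorithm, and its optimality threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for bilevel programs are often compared on random linear instances whose optimal values are unknown. We determine the asymptotic optimal value in a Gaussian model of such instances. The follower has $m$ box-constrained variables and $\lfloor\alpha m\rfloor$ equality constraints. The leader moves their right-hand side through $n$ variables, where $n\to\infty$ and $n\le m^{1-\delta}$, and the variance of the right-hand side stays below an explicit bound. If the leader chooses from a ball of radius $r$, the optimal value is $-(\mathrm{OPT}+o(1))\sqrt{nm}$ with high probability, where OPT is given by a variational formula. We give an algorithm based on dual solutions of regularized lower-level problems. In time nearly linear in the input size, it finds a decision whose normalized value is within any fixed tolerance of an explicit constant $-\mathrm{ALG}$. We prove that $\mathrm{ALG}=\mathrm{OPT}$ exactly when $r$ is at most a positive threshold $r_c(\alpha)$. This covers every admissible radius when $\alpha$ is small, but not when $\alpha$ is near one. Under a further bound on $r$, no algorithm that is stable in the leader's cost improves on ALG.

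**Keywords.** Bilevel program, average-case analysis, lower-level duality, spherical spin glass, algorithmic threshold.

**2020 Mathematics Subject Classification.** 90C26, 90C05, 60G15, 82D30.

## 1 Introduction

We study the bilevel program

$$
\mathrm{(BP)}\qquad \min\ c^Ty\quad \text{s.t.}\quad x\in X,\quad y\in\arg\min_{y}\{d^Ty:\ By=b+Ax,\ y\in[-1,1]^m\},
$$

where $X$ is a nonempty compact subset of the ball $\mathbb B_r=\{x\in\mathbb R^n:\|x\|\le r\}$. The data have independent centered Gaussian entries. Their variance is $1$ for $A\in\mathbb R^{p\times n}$ and $c,d\in\mathbb R^m$, it is $1/p$ for $B\in\mathbb R^{p\times m}$, and it is $\beta^2$ for $b\in\mathbb R^p$.

Linear bilevel programs are strongly NP-hard [9]. A common approach replaces the lower level by its Karush-Kuhn-Tucker (KKT) conditions and applies a local solver. Li, Lin and Zhu [15] used the lower-level Mond-Weir dual instead. They compared four reformulations on 150 random linear instances with 20 leader variables and up to 160 box-constrained follower variables. Dempe and Mehlitz [6] later showed that dual reformulations share the main defects of the KKT reformulation, including artificial local minimizers.

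Such experiments rank methods against one another, but do not show how good any of them is. On instance 103 of [15], three methods return points that pass the feasibility test, with objective values $-63.89$, $-28.62$ and $4.56$. What is the optimal value of a large random linear bilevel program, and can an efficient method reach it? Optimal values of random single-level linear programs are computed in [1, 18]. We know of no corresponding result for two levels.

To state our answers, let $Z,Z_\rho$ be standard normal variables with correlation $\rho$, and let $\eta$ be the projection onto $[-1,1]$. For $\alpha\in(0,1)$, define $\lambda$ by $\mathbb P(|Z|<\lambda)=\alpha$, and put

$$
\sigma=1/\lambda,\qquad \kappa(\rho)=\mathbb E\,\eta(\sigma Z)\eta(\sigma Z_\rho),\qquad v(\rho)=\sigma^2\rho-\kappa(\rho)/\alpha,\qquad r_*^2=v(1).
$$

The function $v$ is odd and strictly increasing, so $\Xi(v(\rho))=\kappa(\rho)$ defines a function $\Xi$ on $[-r_*^2,r_*^2]$. The following assumption is in force throughout.

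**Assumption (A).** The numbers $\alpha,\delta\in(0,1)$ and $\beta,r>0$ are fixed, and $\beta^2+r^2<r_*^2$. Moreover, $p=\lfloor\alpha m\rfloor$, $n\to\infty$ and $n\le m^{1-\delta}$.

Let $\xi(q)=\Xi(r_*^2-r^2+q)$ and

$$
\mathcal P_\xi(\phi)=\frac12\Big[\xi'(0)\phi(0)+\int_0^{r^2}\Big(\xi''\phi+\frac1\phi\Big)dq\Big].
$$

Let $\bar q$ be the unique root of $\xi'(q)=q\xi''(q)$ in $(0,r^2)$. Define

$$
\mathrm{OPT}=\inf_\phi\mathcal P_\xi(\phi),\qquad \mathrm{ALG}=\bar q\sqrt{\xi''(\bar q)}+\int_{\bar q}^{r^2}\sqrt{\xi''(q)}\,dq, \tag{1.1}
$$

where the infimum is over positive, nonincreasing, concave functions on $[0,r^2)$. Under (A), and for $X=\mathbb B_r$, we prove the following.

1. The optimal value of BP, divided by $\sqrt{nm}$, converges in probability to $-\mathrm{OPT}$.
2. For each fixed $\varepsilon>0$, an algorithm using $O(m^2\log^2m)$ operations finds, with high probability, a decision whose normalized value is within $\varepsilon$ of $-\mathrm{ALG}$.
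3. We have $\mathrm{ALG}=\mathrm{OPT}$ if and only if $r\le r_c(\alpha)$, for an explicit $r_c(\alpha)>0$. For small $\alpha$ we have $r_c>r_*$, whereas $r_c/r_*\to0$ as $\alpha\to1$.
4. If $2r^2\le r_*^2$, no algorithm whose output is $o(1)$-Lipschitz in $c$ improves on ALG.

Thus, for $r\le r_c$, these programs can be solved globally, to any fixed relative accuracy and with high probability, in nearly linear time. The model shares with the instances of [15] their random data, their box constraints and their large follower. It is not the generator of [15], which has sparse non-Gaussian data, inequality constraints and a different scaling.

The proofs connect BP to spherical spin glasses, and several ingredients come from that theory. The functional $\mathcal P_\xi$ is due to Chen and Sen [5] and to Jagannath and Tobasco [12]. For smooth covariances, the expression ALG and the role of concavity of $(\xi'')^{-1/2}$ appear in [5, 10, 11]. Optimization by orthogonal increments was developed in [19, 7, 17], and Section 7 uses the tree construction of Huang and Sellke [10, 11]. What is new here is the reduction of BP to such a field, its singular covariance $\Xi$, an algorithm that runs on the bilevel data, and the analysis of $r_c$.

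Section 2 collects the tools. Section 3 describes the lower-level solution map, and Section 4 derives the optimal value. Section 5 presents the algorithm. Section 6 compares ALG with OPT, Section 7 treats stable algorithms, and Section 8 concludes.

## 2 Preliminaries

We write $\mathcal C=[-1,1]^m$ and apply $\eta$ to vectors entrywise. The letter $C$ denotes constants that depend only on $\alpha,\beta,r,\delta$. "With high probability" (w.h.p.) means with probability tending to one. We write $\mathcal N(T,\varepsilon)$ for the number of $\varepsilon$-balls needed to cover $T$.

### 2.1 Gaussian tools

We use Gaussian concentration and the Gaussian Poincaré inequality freely. Dudley's inequality [21] is used in the following form. Let $L\ge2$, and let $T$ lie in the ball of radius $\varepsilon\le1$ about the origin of a Hilbert space. If $\mathcal N(T,t)\le(L/t)^{Cn}$ for all $t\le1$, then the canonical Gaussian process satisfies

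$$
\mathbb E\sup_{a\in T}|\langle g,a\rangle|\le C\varepsilon\sqrt{n\log(L/\varepsilon)}. \tag{2.1}
$$

Next, let $Y,Y'\in\mathbb R^N$ be centered Gaussian vectors with $\mathbb E(Y_i-Y_j)^2\le\mathbb E(Y'_i-Y'_j)^2+\gamma$ for all $i,j$. Adding independent $N(0,\gamma/2)$ variables to $Y'$ and applying the Sudakov-Fernique inequality [21] gives

$$
\mathbb E\max_i Y_i\le\mathbb E\max_i Y_i'+\sqrt{\gamma\log N}. \tag{2.2}
$$

We also need three known theorems.

**Theorem 2.1 (Gaussian min-max theorem [20]).** *Let $S_1,S_2$ be compact, let $R$ be continuous, and let $\Gamma,g,g'$ have independent standard normal entries. Put*

$$
\Phi=\min_{a\in S_1}\max_{u\in S_2}\ u^T\Gamma a+R(a,u),\qquad \Phi'=\min_{a\in S_1}\max_{u\in S_2}\ \|a\|g'^Tu+\|u\|g^Ta+R(a,u).
$$

*Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. If the sets are convex and $R$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$.*

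The next statement is a special case of the state evolution theorem [2], in its matrix-valued form [8].

**Theorem 2.2 (state evolution).** *Let $(w_1,w_2)\in\mathbb R^{p\times2}$ have independent $N(0,\Sigma)$ rows, with $\Sigma$ positive definite. For $i=1,2$, let $g_i^0\sim N(0,s_i^2I_m)$ and $s_i,\tau_i>0$. Assume that $(w_1,w_2),g_1^0,g_2^0,B,d$ are independent. Set $z_i^{-1}=0$ and*

$$
y_i^k=\eta(g_i^k-\tau_id),\qquad z_i^k=w_i-By_i^k+o_i^kz_i^{k-1},\qquad g_i^{k+1}=y_i^k+B^Tz_i^k.
$$

*Here $o_i^k=\alpha^{-1}\mathbb E\eta'(W_i^k-\tau_iZ)$. The variables $Z$ and $W_i^0\sim N(0,s_i^2)$ and the centered Gaussian family $(W_i^k)_{k\ge1,\,i=1,2}$ are independent, with*

$$
\mathbb EW_i^{k+1}W_j^{l+1}=\Sigma_{ij}+\alpha^{-1}\mathbb EY_i^kY_j^l,\qquad Y_i^k=\eta(W_i^k-\tau_iZ).
$$

*Then, for fixed $k,l$, we have $(y_i^k)^Ty_j^l/m\to\mathbb EY_i^kY_j^l$ and $(z_i^k)^Tz_j^l/p\to\mathbb EW_i^{k+1}W_j^{l+1}$ in probability.*

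**Theorem 2.3 (ground state formula [5, Theorem 1]).** *Let $\zeta$ be a polynomial of degree at least two with nonnegative coefficients. Let $G_\zeta$ be the centered Gaussian field with covariance $\zeta(x^Tx')$ on the sphere of radius $r$ in $\mathbb R^n$. Then $n^{-1/2}\mathbb E\max G_\zeta\to\inf_\phi\mathcal P_\zeta(\phi)$, with $\phi$ as in (1.1).*

This is the formula of [5] after rescaling. By rotation invariance, the linear term of $\zeta$ acts as the external field.

### 2.2 The limiting covariance

Let $D(\rho)=\mathbb P(|Z|<\lambda\le|Z_\rho|)$. Gaussian integration by parts gives $\kappa'=\sigma^2(\alpha-D)$, hence $v'=\sigma^2D/\alpha>0$ on $(-1,1)$. It also gives

$$
\psi(\rho):=-D'(\rho)=\frac{e^{-\lambda^2/(1+\rho)}-e^{-\lambda^2/(1-\rho)}}{\pi\sqrt{1-\rho^2}}. \tag{2.3}
$$

Therefore, at $v=v(\rho)$,

$$
\Xi'=\frac{\alpha(\alpha-D)}{D},\qquad \Xi''=\frac{\alpha^3\psi}{\sigma^2D^3}. \tag{2.4}
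$$

For $|v_0|\le r_*^2$, the map

$$
\rho\mapsto\big(v_0+\kappa(\rho)/\alpha\big)/\sigma^2 \tag{2.5}
$$

is an increasing self-map of $[-1,1]$ whose only fixed point is $v^{-1}(v_0)$. Its iterates thus converge to this point from every start.

**Lemma 2.1.** *The function $\Xi$ is an odd power series with nonnegative coefficients on $[-r_*^2,r_*^2]$, and $\Xi'(0)>0$. As $z\downarrow0$,*

$$
\Xi(r_*^2)-\Xi(r_*^2-z)\asymp z^{2/3},\qquad \Xi'(r_*^2-z)\asymp z^{-1/3},\qquad \Xi''(r_*^2-z)\asymp z^{-4/3}.
$$

**Proof.** By the Hermite expansion, $\kappa$ is an odd power series with nonnegative coefficients. The iterates of (2.5) started at zero are series of the same kind in $v_0$, and their coefficients increase with the iteration. By monotone convergence, $v^{-1}$ and $\Xi=\kappa\circ v^{-1}$ are such series too. Since $D(0)=\alpha-\alpha^2$, we have $\Xi'(0)>0$.

As $\rho\uparrow1$, (2.3) gives $\psi\asymp(1-\rho)^{-1/2}$. Hence $D\asymp(1-\rho)^{1/2}$ and $r_*^2-v\asymp(1-\rho)^{3/2}$. The estimates now follow from (2.4). ∎

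In particular, $\xi'(q)-q\xi''(q)$ decreases strictly from $\xi'(0)>0$ to $-\infty$ on $[0,r^2)$. So $\bar q$ is well defined, and $0<\mathrm{ALG}<\infty$.

For $x\in\mathbb B_r$, let $\tau(x)=(r_*^2-\beta^2-\|x\|^2)^{1/2}$ and

$$
K(x,x')=\Xi\big(\beta^2+x^Tx'+\tau(x)\tau(x')\big)=\Xi\Big(r_*^2-\tfrac12\|x-x'\|^2-\tfrac12(\tau(x)-\tau(x'))^2\Big). \tag{2.6}
$$

By Lemma 2.1, $K$ is the covariance of a centered Gaussian field $G$ on $\mathbb B_r$, and $\mathbb E(G(x)-G(x'))^2\asymp\|x-x'\|^{4/3}$. On the sphere of radius $r$ we have $K(x,x')=\xi(x^Tx')$.

## 3 The lower-level solution map

This section shows that $K$ describes the inner products of the follower's responses. Let $y(w)$ solve $\min\{d^Ty:By=w,\ y\in\mathcal C\}$. Almost surely, any $p$ columns of $B$ are independent and all nonbasic reduced costs are nonzero. So $y(w)$ is unique for every feasible $w$.

For a constant $\Lambda$ chosen below, put

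$$
\Phi_w(y)=d^Ty+\Lambda\sqrt p\,\|By-w\|,\qquad S_t(w)=\{y\in\mathcal C:\Phi_w(y)\le\min_{\mathcal C}\Phi_w+tm\}.
$$

To a variance $\nu^2\in[\beta^2,\beta^2+r^2]$ we attach $\tau,s>0$ defined by

$$
\tau^2=r_*^2-\nu^2,\qquad s^2=\sigma^2-\tau^2=\nu^2+\kappa(1)/\alpha. \tag{3.1}
$$

**Lemma 3.1.** *There are constants $\Lambda,\gamma,C>0$ with the following property. Let $\nu^2\in[\beta^2,\beta^2+r^2]$, let $w\sim N(0,\nu^2I_p)$ be independent of $(B,d)$, and let $t\in[m^{-1/2},1]$. With probability at least $1-Ce^{-mt^2/C}$:*

*(i) whenever $\|w'-w\|\le\gamma\sqrt p$, the point $y(w')$ exists and minimizes $\Phi_{w'}$ on $\mathcal C$;*

*(ii) the diameter of $S_t(w)$ is at most $Ct^{1/4}\sqrt m$.*

**Proof.** Write $w-By=\Gamma\,(\nu,-y/\sqrt p)$ with $\Gamma$ a standard Gaussian matrix, and let $\omega(y)=(\nu^2+\|y\|^2/p)^{1/2}$.

(i) Apply Theorem 2.1 to $\min_{\|u\|=1}\max_{y\in\mathcal C}u^T(By-w)$. Taking $\hat y=\eta(\sigma g)$ shows that the auxiliary value is at least

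$$
g^T\hat y/\sqrt p-\omega(\hat y)\|g'\|-\nu|g_0|,
$$

where $g\in\mathbb R^m$, $g'\in\mathbb R^p$ and $g_0\in\mathbb R$ are standard normal. Since $\mathbb EZ\eta(\sigma Z)=\sigma\alpha$, this quantity divided by $\sqrt p$ concentrates exponentially around $\sigma-s$. By (A), $\sigma-s\ge3\gamma$ for a constant $\gamma>0$.

So, with probability $1-Ce^{-m/C}$, the set $B\mathcal C$ contains the ball of radius $2\gamma\sqrt p$ about $w$, and $\|d\|_1\le m$. The lower-level value function is convex and bounded in absolute value by $m$ on this ball. Its subgradients at $w'$ therefore have norm at most $2m/(\gamma\sqrt p)$. This gives (i) for large $\Lambda$. We also take $\Lambda\ge s/\tau$ for all admissible $\nu$.

(ii) We have $\Phi_w(y)=\max_{\|u\|\le\Lambda\sqrt p}\,[d^Ty+u^T(w-By)]$. Apply Theorem 2.1 conditionally on $d$, and then average over $d$. The estimates below hold outside an event of probability $Ce^{-mt^2/C}$.

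The auxiliary objective is uniformly within $Ctm$ of

$$
\varphi_1(y)=d^Ty+\Lambda\,[p\,\omega(y)-g^Ty]_+\ \ge\ \varphi_2(y):=d^Ty+\frac s\tau\,[p\,\omega(y)-g^Ty].
$$

For $\bar y=\eta(sg-\tau d)$, concentration of independent sums gives

$$
\|\bar y\|^2/m=\kappa(1)+O(t),\qquad g^T\bar y/m=s\alpha+O(t),\qquad d^T\bar y/m=-\tau\alpha+O(t).
$$

Hence $\omega(\bar y)=s+O(t)$, and both $\varphi_1(\bar y)$ and $\varphi_2(\bar y)$ equal $-\tau\alpha m+O(tm)$.

The vector $\tau\nabla\varphi_2(\bar y)$ is within $Ct\sqrt m$ of $\bar y-(sg-\tau d)$. The latter has nonnegative inner product with $y-\bar y$ for every $y\in\mathcal C$, because $\eta$ is a projection. Moreover, the Hessian of $p\,\omega$ is at least $\nu^2\omega^{-3}I$. Thus

$$
\varphi_1(y)\ge-\tau\alpha m-Ctm+\|y-\bar y\|^2/C\qquad(y\in\mathcal C).
$$

Use the second part of Theorem 2.1 on $\mathcal C$. Use its first part on the set of $y\in\mathcal C$ with $|\,\|y\|^2/m-\kappa(1)|\ge C_1\sqrt t$. For large $C_1$, these two bounds show that this set misses $S_t(w)$. Since $S_t(w)$ is convex, any two of its points satisfy

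$$
\|y-y'\|^2=2\|y\|^2+2\|y'\|^2-4\|(y+y')/2\|^2\le8C_1\sqrt t\,m.\qquad∎
$$

For $\mu\in(0,1)$, consider the regularized lower-level problem

$$
V_\mu(w,d')=\min_{y\in\mathcal C}\max_{u\in\mathbb R^p}\ d'^Ty+\frac\mu2\|y\|^2+u^T(w-By)-\frac\mu2\|u\|^2. \tag{3.2}
$$

Let $(y_\mu,u_\mu)$ be its saddle point, so that $u_\mu=(w-By_\mu)/\mu$. The saddle operator is $\mu$-strongly monotone, so $(y_\mu,u_\mu)$ is $\mu^{-1}$-Lipschitz in $(w,d')$. Also $\nabla_wV_\mu=u_\mu$ and $\nabla_{d'}V_\mu=y_\mu$. We abbreviate $y_\mu(w)=y_\mu(w,d)$.

The inequality $\Lambda\sqrt p\,\|By-w\|\le\|By-w\|^2/(2\mu)+\mu\Lambda^2p/2$ shows that

$$
y_\mu(w)\in S_{C\mu}(w)\quad\text{whenever }y(w)\text{ minimizes }\Phi_w. \tag{3.3}
$$

**Lemma 3.2.** *Let $(w_1,w_2)$ have independent $N(0,\Sigma)$ rows, independent of $(B,d)$, with $\Sigma_{11},\Sigma_{22}\in[\beta^2,\beta^2+r^2]$. Define $\tau_i$ from $\Sigma_{ii}$ by (3.1). For fixed $\mu$, w.h.p. and simultaneously for all such $\Sigma$,*

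$$
\Big|\frac1m\mathbb E\big[y_\mu(w_1)^Ty_\mu(w_2)\mid B,d\big]-\Xi(\Sigma_{12}+\tau_1\tau_2)\Big|\le C\mu^{1/4}.
$$

**Proof.** First fix a positive definite $\Sigma$. As in [3], we approximate the optimizers by message passing. Apply Theorem 2.2 with $s_i,\tau_i$ from (3.1). By induction, $W_i^k-\tau_iZ\sim N(0,\sigma^2)$ for all $k$. Hence $o_i^k=1$, and

$$
z_i^{k+1}-z_i^k=w_i-By_i^{k+1}.
$$

The correlation between $W_i^k-\tau_iZ$ and $W_i^{k+1}-\tau_iZ$ evolves by (2.5) with $v_0=r_*^2$, so it tends to one. Let $m\to\infty$ and then $k\to\infty$. In this limit $\|y_i^{k+1}-y_i^k\|$ and $\|w_i-By_i^{k+1}\|$ are $o(\sqrt m)$, while $\|z_i^k\|=O(\sqrt m)$. The projection inequality defining $y_i^{k+1}$ gives

$$
\tau_i\,d^T\big(y_i^{k+1}-y(w_i)\big)\le2\sqrt m\,\|y_i^{k+1}-y_i^k\|+\|z_i^k\|\,\|w_i-By_i^{k+1}\|.
$$

Thus, for any fixed $t>0$ and all large $k$, we have $y_i^k\in S_t(w_i)$ w.h.p. By Lemma 3.1, $y_i^k$ is then within $Ct^{1/4}\sqrt m$ of $y(w_i)$.

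The correlation between $W_1^k-\tau_1Z$ and $W_2^k-\tau_2Z$ evolves by (2.5) with $v_0=\Sigma_{12}+\tau_1\tau_2$. Therefore $y(w_1)^Ty(w_2)/m\to\Xi(v_0)$ in probability. By (3.3), Lemma 3.1 and boundedness, the assertion holds for this $\Sigma$.

The conditional expectation divided by $m$ is $C/\mu$-Lipschitz in $\Sigma^{1/2}$. A finite net of positive definite matrices therefore gives uniformity. ∎

Lemma 3.1 says nothing about very small scales, and we control those by counting faces. Comparing total volume with the volume of a typical face is an idea of Kelner and Spielman [13].

**Lemma 3.3.** *W.h.p., all responses $y(b+Ax)$ lie in a union of at most $m^{5n}$ affine subspaces of dimension $n$.*

**Proof.** Let $Q=\{y\in\mathcal C:By-b\in\operatorname{range}A\}$. For an index set $I$ of size $p$ and $z\in\{\pm1\}^{I^c}$, let $F_{I,z}=\{y\in Q:y_{I^c}=z\}$. This face has dimension at most $n$. Put $u=B_I^{-T}d_I$.

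Call $(I,z)$ *used* if $F_{I,z}\ne\emptyset$ and $z_j(d_j-B_j^Tu)<0$ for all $j\notin I$. Every response has an optimal basis, so it lies in a used face. Call a used pair *thick* if its face contains a point with $\|y_I\|_\infty\le(1+m^{-2})^{-1}$. A thick face contains an $n$-dimensional ball of radius $1/(2m^2)$, and distinct thick pairs have distinct faces.

Multiplying $(B_I,d_I)$ by $1+m^{-2}$ leaves $u$ unchanged and turns a used pair into a thick one. The standard Gaussian array $(\sqrt pB_I,d_I)$ has norm at most $2m$ outside an event of probability $e^{-m^2/2}$. On this ball, the scaling lowers the density by a factor of at most $e^6$. Hence

$$
\mathbb E\,\#\text{used}\le e^6\,\mathbb E\,\#\text{thick}+3^me^{-m^2/2}.
$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}A$. Condition on $A$, $b$ and $B-\Pi B$, which determine $Q$. Let $F=F_{I,z}$ have dimension $n$ and direction space $E$. If the pair is used, then $B^T\Pi u-d$ lies in the normal cone of $Q$ at $F$.

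The vector $\Pi u$ is determined by the condition $B^T\Pi u-d\perp E$, and hence by the restrictions of $\Pi B$ and $d$ to $E$. Given these restrictions, $B^T\Pi u-d$ is an isotropic Gaussian vector in $E^\perp$. So the pair is used with probability at most the external angle $\gamma(F,Q)$.

The face formula for the intrinsic volume $V_n$ and its monotonicity [16] give

$$
\sum_{\dim F=n}\gamma(F,Q)\operatorname{vol}_n(F)=V_n(Q)\le V_n(\mathcal C)=2^n\binom mn.
$$

A thick face has volume at least $(m^2\sqrt n)^{-n}$. Thus $\mathbb E\,\#\text{thick}\le m^{4n}$ for large $m$, and Markov's inequality applies. ∎

From now on, write $w_x=b+Ax$ and $y_x=y(w_x)$.

**Theorem 3.1.** *Under (A), w.h.p. $y_x$ exists for every $x\in\mathbb B_r$. Moreover:*

*(a) for fixed $\mu$, w.h.p. $\sup_x\|y_x-y_\mu(w_x)\|\le C\mu^{1/4}\sqrt m$;*

*(b) $\sup_{x,x'}|y_x^Ty_{x'}/m-K(x,x')|\to0$ in probability;*

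*(c) w.h.p. the set $T=\{y_x/\sqrt m:x\in\mathbb B_r\}$ satisfies $\mathcal N(T,\varepsilon)\le(C/\varepsilon)^{Cn}$ for all $\varepsilon\in(0,1]$.*

**Proof.** W.h.p. $\|A\|\le2\sqrt m$. For each dyadic $t\in[m^{-\delta/3},1]$, take a $(t/C_2)$-net of $\mathbb B_r$ with at most $(C/t)^n$ points. Since $mt^2\gg n\log m$, w.h.p. Lemma 3.1 holds at all points of all these nets.

Let $x_0$ be the net point nearest to $x$. For large $C_2$, part (i) of the lemma applies to $w'=w_x$, and $|\Phi_{w_x}-\Phi_{w_{x_0}}|\le tm/4$. Thus $y_x$ exists and

$$
y_x\in S_{t/2}(w_x)\subseteq S_t(w_{x_0}).
$$

Together with (3.3), this proves (a). It also gives $\mathcal N(T,Ct^{1/4})\le(C/t)^n$, which proves (c) for $\varepsilon\ge Cm^{-\delta/12}$. For smaller $\varepsilon$, Lemma 3.3 gives $\mathcal N(T,\varepsilon)\le m^{5n}(3/\varepsilon)^n\le(C/\varepsilon)^{Cn}$.

For (b), condition on $(B,d)$. The function $y_\mu(w)^Ty_\mu(w')/m$ is $C/(\mu\sqrt m)$-Lipschitz. At $(w_x,w_{x'})$, it deviates from its conditional mean by more than $\mu$ with probability at most $2e^{-\mu^4m/C}$. Take a union bound over pairs from a $\mu^2$-net of $\mathbb B_r$. By Lemma 3.2, the Lipschitz property of $y_\mu$ and (a), the supremum in (b) is w.h.p. at most $C\mu^{1/4}$. Since $\mu$ is arbitrary, (b) follows. ∎

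**Remark 3.1.** By (b), the normalized distance $\|y_x-y_{x'}\|/\sqrt m$ is, up to a uniformly vanishing error, of order $\|x-x'\|^{2/3}$. Each response map is piecewise linear, but its limit is rough.

## 4 The optimal value

We now replace BP by a single-level Gaussian problem. Let $\operatorname{val}(X)$ be the optimal value of BP, and put $H(x)=-c^Ty_x/\sqrt m$.

**Theorem 4.1.** *Under (A), for any deterministic nonempty compact sets $X\subseteq\mathbb B_r$,*

$$
\frac{\operatorname{val}(X)}{\sqrt{nm}}+\frac{\mathbb E\max_XG}{\sqrt n}\to0\quad\text{in probability}.
$$

**Proof.** Condition on $(A,B,b,d)$ satisfying the conclusions of Theorem 3.1. Then $H$ is a centered Gaussian field whose covariance is uniformly within $o(1)$ of $K$.

Fix $\varepsilon>0$. For large $m$, the vectors $(y_x-y_{x'})/\sqrt m$ with $\|x-x'\|\le\varepsilon$ have norm at most $C\varepsilon^{2/3}$. By (2.1) and Theorem 3.1(c),

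$$
\mathbb E_c\sup_{\|x-x'\|\le\varepsilon}|H(x)-H(x')|\le C\sqrt{\varepsilon n}. \tag{4.1}
$$

The same bound holds for $G$. On an $\varepsilon$-net of $X$ of size at most $(C/\varepsilon)^n$, the expected maxima of $H$ and $G$ differ by $o(\sqrt n)$, by (2.2) applied in both directions. Finally, $\max_XH$ is $1$-Lipschitz in $c$, so it concentrates. Let $\varepsilon\downarrow0$. ∎

Let $\Xi_J$ be the Taylor polynomial of $\Xi$ at zero of degree $J$, and let $\xi_J(q)=\Xi_J(r_*^2-r^2+q)$. Write $G=G_J+G_{>J}$, where the two fields are independent and have covariance (2.6) with $\Xi_J$ and $\Xi-\Xi_J$ in place of $\Xi$. The variance of $G_{>J}$ tends to zero as $J\to\infty$, and its increments are dominated by those of $G$. By (2.1),

$$
\mathbb E\sup_{\mathbb B_r}|G_{>J}|\le\varepsilon_J\sqrt n,\qquad \varepsilon_J\to0. \tag{4.2}
$$

**Theorem 4.2.** *Under (A), $\operatorname{val}(\mathbb B_r)/\sqrt{nm}\to-\mathrm{OPT}$ in probability.*

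**Proof.** By (2.6) and the Sudakov-Fernique inequality, the expected maximum of $G$ over a centered sphere increases with its radius. Use finitely many radii, concentration, and (4.1) for $G$. This shows that the expected maxima over $\mathbb B_r$ and over its boundary differ by $o(\sqrt n)$.

By Theorems 4.1 and 2.3 and by (4.2), it remains to prove that $\inf\mathcal P_{\xi_J}\to\inf\mathcal P_\xi$. Since $\xi_J'(0)\uparrow\xi'(0)$ and $\xi_J''\uparrow\xi''$, the limit exists and is at most $\inf\mathcal P_\xi$. It is finite because $\mathbb E\max G\le C\sqrt n$.

Let $\phi_J$ minimize $\mathcal P_{\xi_J}$ up to $1/J$. The numbers $\phi_J(0)$ are bounded, since $\xi_J'(0)\ge\Xi'(0)>0$. By Helly's theorem, a subsequence converges pointwise to a nonincreasing concave function $\phi$. Fatou's lemma gives $\mathcal P_\xi(\phi)\le\lim_J\inf\mathcal P_{\xi_J}$. In particular $1/\phi$ is integrable, so $\phi$ is positive on $[0,r^2)$ and is admissible in (1.1). ∎

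## 5 An algorithm based on lower-level duality

Because the response map is rough, the algorithm works with averaged dual solutions of (3.2), and reduces the averaging as it proceeds. Put $t=1/\log m$ and

$$
h(w)=\frac{V_\mu(w,d-tc)-V_\mu(w,d+tc)}{2t},\qquad \nabla h(w)=\frac{u_\mu(w,d-tc)-u_\mu(w,d+tc)}{2t}.
$$

Difference quotients of this kind are familiar from penalty methods [14]. We have $\|\nabla h\|\le\|c\|/\mu$, and $\nabla h$ is $(t\mu)^{-1}$-Lipschitz.

**Algorithm 1.**

**Step 0.** Choose $\mu\in(0,1)$ and a grid $0=q_0<q_1<\dots<q_k=r^2$. Put $a_j=\sqrt{q_{j+1}-q_j}$, $x_0=0$ and $j=0$.

**Step 1.** Draw $\lceil\log m\rceil$ independent points from $N(b+Ax_j,(r^2-q_j)I_p)$. Let $\hat g_j$ be the average of $\nabla h$ over them.

**Step 2.** Orthonormalize $\hat g_j$ against $f_0,\dots,f_{j-1}$ to obtain $f_j$. Orthonormalize $A^Tf_j$ against $e_0,\dots,e_{j-1}$ to obtain $e_j$. If a residual vanishes, use any orthogonal unit vector.

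**Step 3.** Set $x_{j+1}=x_j+a_je_j$ and increase $j$ by one. If $j<k$, go to Step 1. Otherwise return $x_k$.

The output has norm $r$. The analysis rests on two lemmas. Terms written $O_P$ and $o_P$ may depend on $\mu$ and on the grid.

**Lemma 5.1.** *For fixed $\mu$, w.h.p. $\sup_{x\in\mathbb B_r}|h(w_x)+c^Ty_x|\le C\mu^{1/5}\sqrt{nm}$.*

**Proof.** By Theorem 3.1, the vectors $(y_x-y_\mu(w_x))/\sqrt m$ have norm at most $C\mu^{1/4}$, and their set has covering numbers at most $(C/(\mu\varepsilon))^{Cn}$. By (2.1) and concentration, w.h.p. $\sup_x|c^T(y_x-y_\mu(w_x))|\le C\mu^{1/5}\sqrt{nm}$.

The error $\mathcal E(w,c)=h(w)+c^Ty_\mu(w)$ is odd in $c$, and

$$
\|\nabla_c\mathcal E\|=\big\|y_\mu(w,d)-\tfrac12y_\mu(w,d-tc)-\tfrac12y_\mu(w,d+tc)\big\|\le t\|c\|/\mu. \tag{5.1}
$$

Compose $\mathcal E(w,\cdot)$ with the projection onto the ball $\|c\|\le2\sqrt m$, which contains $c$ w.h.p. The result is odd and $2t\sqrt m/\mu$-Lipschitz. Concentration and a union bound over a $(1/m)$-net of $\mathbb B_r$ bound it by $O_P(t\sqrt{nm\log m})=o_P(\sqrt{nm})$ on the net. This extends to all $x$, because $\mathcal E(w_x,c)$ is w.h.p. $Cm/\mu$-Lipschitz in $x$. ∎

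Let $U_j(w)=\mathbb E_g\,h(w+\sqrt{r^2-q_j}\,g)$, with $g\sim N(0,I_p)$. The two bounds on $\nabla h$ also hold for $\nabla U_j$.

**Lemma 5.2.** *Let $\zeta_0,\dots,\zeta_{k-1}$ be independent $N(0,I_p)$ vectors, independent of $(B,b,c,d)$. Put $M_j=\nabla U_j(b+\sum_{l<j}a_l\zeta_l)$. There is a constant $C'$, depending on the grid but not on $\mu$, such that for small fixed $\mu$, w.h.p.*

$$
|M_j^TM_l/m-\xi'(q_j)|\le C'\mu^{1/8}\qquad(0\le j\le l<k).
$$

**Proof.** For $q\in[-\beta^2,r^2]$, let $w_i=\sqrt{\beta^2+q}\,g+\sqrt{r^2-q}\,g_i$, where $g,g_1,g_2$ are fresh standard Gaussian vectors. Put

$$
R(q)=\mathbb E[h(w_1)h(w_2)\mid B,c,d].
$$

By the Hermite expansion, $R$ is convex and $R'(q)=\mathbb E[\nabla h(w_1)^T\nabla h(w_2)\mid B,c,d]$. Given $(B,c,d)$, the sequence $M_j$ is a martingale, so $M_j^TM_l$ has conditional mean $R'(q_j)$. It is also $O_P(\sqrt m\log m)$-Lipschitz in $(b,\zeta)$. Hence $M_j^TM_l=R'(q_j)+o_P(m)$.

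By (5.1) and the Poincaré inequality, $\mathbb E_c\,\mathcal E^2\le t^2m/\mu^2=o(m)$. Therefore

$$
R(q)=(c^T\bar y)^2+c^T\Gamma_qc+o_P(m).
$$

Here $\bar y=\mathbb E[y_\mu(w_1)\mid B,d]$ does not depend on $q$, and $\Gamma_q$ is the covariance matrix, over $g$, of $\mathbb E_{g_1}y_\mu(w_1)$. The Poincaré inequality gives $\|\Gamma_q\|\le C/\mu^2$, so $c^T\Gamma_qc=\operatorname{tr}\Gamma_q+O_P(\sqrt m)$. By Lemma 3.2, for fixed $q,q'$ we have w.h.p.

$$
|(R(q)-R(q'))/m-(\xi(q)-\xi(q'))|\le C\mu^{1/4}.
$$

By convexity, $R'(q_j)$ lies between the two one-sided difference quotients with step $\mu^{1/8}$. Since $\xi$ is smooth near $q_j$, the assertion follows. ∎

**Theorem 5.1.** *Assume (A) and fix $\varepsilon>0$. There are $\mu$ and a grid, independent of $n$ and $m$, such that w.h.p. the output of Algorithm 1 satisfies*

$$
\Big|\frac{c^Ty_{x_k}}{\sqrt{nm}}+\mathrm{ALG}\Big|\le\varepsilon.
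$$

*Such an output can be computed with $O(m^2\log^2m)$ arithmetic operations and Gaussian draws.*

**Proof.** (i) *The law of one step.* Let $\mathcal F_j$ be generated by $(B,b,c,d)$, the sampling noise up to step $j$, and the vectors $A^Tf_l$ and $Ae_l$ for $l<j$. Then $w_{x_j}$ and $f_j$ are $\mathcal F_j$-measurable. By induction, given $\mathcal F_j$, the block of $A$ between the orthogonal complements of $\{e_l\}_{l<j}$ and $\{f_l\}_{l<j}$ is standard Gaussian.

Consequently $f_j^TAe_j$ is the norm of a standard Gaussian vector in dimension $n-j$. For $l<j$ we have $f_l^TAe_j=0$, since $A^Tf_l\in\operatorname{span}(e_0,\dots,e_l)$. The component of $Ae_j$ orthogonal to $f_0,\dots,f_j$ is a fresh standard Gaussian vector in that subspace.

Complete this component with $j+1$ independent normal coordinates to a vector $\zeta_j$, and include $\zeta_j$ in $\mathcal F_{j+1}$. Then $\zeta_j\sim N(0,I_p)$ is independent of $\mathcal F_j$, and

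$$
Ae_j=\sqrt n\,f_j+\zeta_j+O_P(1). \tag{5.2}
$$

(ii) *The gain of one step.* Write $w^j=w_{x_j}$. The functions $U_j$ are $O_P(\sqrt m)$-Lipschitz, and $U_j(w)=\mathbb E_\zeta U_{j+1}(w+a_j\zeta)$. Use (5.2), then concentration in $\zeta_j$, and then the Lipschitz property of $\nabla U_j$:

$$
\begin{aligned}
U_{j+1}(w^{j+1})&=U_j(w^j+a_j\sqrt nf_j)+O_P(\sqrt m)\\
&=U_j(w^j)+a_j\sqrt n\,f_j^T\nabla U_j(w^j)+O_P(\sqrt m+n\log m).
\end{aligned}
$$

By (A), the error is $o_P(\sqrt{nm})$. The starting value $U_0(b)$ is odd and $\sqrt m$-Lipschitz in $c$, so it is $O_P(\sqrt m)$. The sampling error is $\|\hat g_j-\nabla U_j(w^j)\|=O_P(\sqrt{m/\log m})$. Summing over $j$ gives

$$
h(w^k)=\sqrt n\sum_{j<k}a_jf_j^T\hat g_j+o_P(\sqrt{nm}).
$$

By (5.2), $w^j$ is within $O_P(\sqrt n)$ of $b+\sum_{l<j}a_l\zeta_l$. Hence $\|\hat g_j-M_j\|=o_P(\sqrt m)$. By Lemma 5.2, the Gram matrix of the vectors $\hat g_j/\sqrt m$ is w.h.p. within $O(\mu^{1/8})$ of the positive definite matrix $(\xi'(q_{\min(j,l)}))_{j,l<k}$.

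The numbers $f_j^T\hat g_j/\sqrt m$ form the diagonal of the Cholesky factor of this Gram matrix. With Lemma 5.1, it follows that $-c^Ty_{x_k}/\sqrt{nm}$ is w.h.p. within $O(\mu^{1/8})$ of

$$
\sum_{j=0}^{k-1}\sqrt{(q_{j+1}-q_j)\big(\xi'(q_j)-\xi'(q_{j-1})\big)},\qquad \xi'(q_{-1}):=0. \tag{5.3}
$$

(iii) *The grid.* Begin with $q_{j+1}=\xi'(q_j)/\xi''(\bar q)$. Strict convexity of $\xi'$ gives $\xi'(q)>q\xi''(\bar q)$ on $[0,\bar q)$, so these points increase to $\bar q$. Each corresponding term of (5.3) equals $(q_{j+1}-q_j)\sqrt{\xi''(\bar q)}$.

Stop close to $\bar q$ and continue with a fine uniform grid. The remaining terms approximate the integral of the increasing, integrable function $\sqrt{\xi''}$. So (5.3) can be made within $\varepsilon/2$ of ALG. Then choose $\mu$ small.

(iv) *The cost.* Eliminating $u$ from (3.2) leaves a strongly convex quadratic program over a box. W.h.p. $\|B\|\le C$, so its condition number is at most $C/\mu^2$. Projected gradient descent solves it to accuracy $m^{-2}$ in $O(\log m)$ steps, each of cost $O(m^2)$. There are $O(k\log m)$ such programs. The inexactness changes $\hat g_j$ by $o(\sqrt m)$ and preserves its measurability, so (i) and (ii) are unaffected. ∎

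## 6 Relations between ALG and OPT

We now decide when Algorithm 1 reaches the global optimum. Let $v_c=v(\rho_c)$ be the infimum of those $v\in(0,r_*^2)$ for which $(\Xi'')^{-1/2}$ is concave on $[v,r_*^2)$. Put

$$
W(v)=r_*^2-v+\frac{\Xi'(v)}{\Xi''(v)},\qquad r_c(\alpha)=\sqrt{W(v_c)}.
$$

By Lemma 2.1, $W'=-\Xi'\Xi'''/(\Xi'')^2<0$ on $(0,r_*^2)$.

**Theorem 6.1.** *(a) For every $\alpha\in(0,1)$, we have $0<v_c<r_*^2$ and $0<r_c<\infty$.*

*(b) For $0<r<r_*$, we have $\mathrm{ALG}=\mathrm{OPT}$ if $r\le r_c$, and $\mathrm{ALG}<\mathrm{OPT}$ if $r>r_c$.*

*(c) For all sufficiently small $\alpha$, $r_c>r_*$.*

*(d) As $\alpha\to1$, $r_c/r_*\to0$.*

**Proof.** On $(0,1)$, let $\ell=\log\psi$ and $\theta=\psi/D$, so that $\theta'=\theta(\ell'+\theta)$. By (2.4), the derivative of $(\Xi'')^{-1/2}$ with respect to $v$ is a positive constant times $-3\theta^{1/2}-\theta^{-1/2}\ell'$. Its second derivative therefore has the sign of $-\Theta$, where

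$$
\Theta=3\theta^2+2\theta\ell'+2\ell''-(\ell')^2.
$$

(a) Put $\epsilon=1-\rho$, $z=2\lambda^2\rho/(1-\rho^2)$, $a=1-e^{-z}$ and $a_1=z/(e^z-1)\in(0,1)$. Then $\psi=a\,e^{-\lambda^2/(1+\rho)}/(\pi\sqrt{1-\rho^2})$. As $\epsilon\downarrow0$, uniformly for bounded $\lambda$,

$$
\epsilon\ell'=\tfrac12+a_1+O(\epsilon),\qquad \epsilon^2\ell''=\tfrac12+a_1+a_1(1-z-a_1)+O(\epsilon),\qquad \epsilon\theta\ge\tfrac a2\,(1-O(\epsilon)).
$$

The last bound follows by using $a\le1$ in $D=\int_\rho^1\psi$. Hence

$$
\epsilon^2\Theta\ge\tfrac34a^2+\tfrac12a+\tfrac34+3a_1(1-a_1)-2za_1-O(\epsilon)\ge\tfrac34(1-a)^2+2(a-za_1)-O(\epsilon).
$$

We have $za_1<a$, because $z<2\sinh(z/2)$. The function $\frac34(1-a)^2+2(a-za_1)$ is thus positive, with limits $3/4$ as $z\to0$ and $2$ as $z\to\infty$. So $\Theta>0$ on an interval $[\rho_1,1)$, where $\rho_1$ is uniform for bounded $\lambda$. This gives $v_c<r_*^2$.

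Since $\Xi''(0)=0$, the function $(\Xi'')^{-1/2}$ is unbounded above near zero. Hence $v_c>0$.

(b) Let $\phi_*(q)=\xi''(\max\{q,\bar q\})^{-1/2}$, so that $\mathrm{ALG}=\int_0^{r^2}dq/\phi_*$. The definition of $\bar q$ gives $\int_0^{\bar q}(\xi''(\bar q)-\xi'')\,dq=\xi'(0)$. Therefore every positive nonincreasing $\phi$ satisfies

$$
\mathcal P_\xi(\phi)=\mathrm{ALG}+\frac12\int_0^{r^2}\frac{(\phi-\phi_*)^2}{\phi\,\phi_*^2}\,dq+\frac12\int_0^{\bar q}\big(\xi''(\bar q)-\xi''\big)\big(\phi(0)-\phi\big)\,dq. \tag{6.1}
$$

Both integrals are nonnegative, and both vanish at $\phi_*$. So $\mathrm{OPT}\ge\mathrm{ALG}$, with equality if $\phi_*$ is concave. Conversely, if equality holds, a minimizing sequence has a subsequence converging almost everywhere to $\phi_*$. The continuous function $\phi_*$ is then concave.

The function $\phi_*$ is constant and then decreasing. It is thus concave exactly when $\bar v:=r_*^2-r^2+\bar q\ge v_c$. Since $W(\bar v)=r^2$ and $W$ decreases, this means $r\le r_c$.

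(c) As $\alpha\to0$, expansion of the bivariate normal density gives

$$
\alpha-D=\alpha^2(1-\rho^2)^{-1/2}(1+O(\alpha^2)).
$$

This holds uniformly on compact subsets of $[0,1)$ and may be differentiated there. Put $Y=\rho^2/(1-\rho^2)$, and assume without loss of generality that $\rho_1>3/4$. On $[1/2,\rho_1]$,

$$
\Theta=\frac{3(Y^2-1)}{\rho^2}+\frac{2\alpha\rho}{(1-\rho^2)^{3/2}}\Big(\frac1\rho+\frac{3\rho}{1-\rho^2}\Big)+O(\alpha^2).
$$

By the proof of (a), $\rho_c$ is a zero of $\Theta$ in this interval. There $Y=1+O(\alpha)$, and more precisely $12(Y-1)+16\sqrt2\,\alpha=O(\alpha^2)$. By (2.4), at this point

$$
\frac{\Xi'}{v\,\Xi''}=\frac{(\alpha-D)D^2}{\alpha\psi\int_0^\rho D}=\frac1Y\Big(1-2\sqrt2\,\alpha+\frac{\pi\sqrt2}{4}\alpha\Big)+O(\alpha^2)=1+\sqrt2\Big(\frac\pi4-\frac23\Big)\alpha+O(\alpha^2).
$$

Since $3\pi>8$, this exceeds one for small $\alpha$. Hence $W(v_c)>r_*^2$.

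(d) Now $\lambda\to\infty$. Take $\rho=1-t/\lambda^2$ with $t>0$ fixed. By (2.3),

$$
\frac{\ell'}{\lambda^2}\to\frac1{2t}+\frac14,\qquad \frac{\ell''}{\lambda^4}\to\frac1{2t^2},\qquad \frac{\theta}{\lambda^2}\to\frac{t^{-1/2}e^{-t/4}}{\int_0^ts^{-1/2}e^{-s/4}ds}.
$$

The limit of $\Theta/\lambda^4$ tends to $-1/16$ as $t\to\infty$. Fix $t$ for which it is negative. Then $\rho<\rho_c$ for large $\lambda$. Since $D$ decreases on $[0,1]$,

$$
r_c^2\le W(v(\rho))\le\frac{\sigma^2}\alpha D(\rho)\Big(1-\rho+\frac1{\theta(\rho)}\Big),\qquad r_*^2\ge\frac{\sigma^2}\alpha\,\rho D(\rho).
$$

Thus $r_c^2/r_*^2=O(\lambda^{-2})$. ∎

Theorems 4.2, 5.1 and 6.1 combine into the main algorithmic result.

**Theorem 6.2.** *Assume (A), $X=\mathbb B_r$ and $r\le r_c(\alpha)$. The last condition is automatic for small $\alpha$. For every fixed $\varepsilon\in(0,1)$, Algorithm 1 with suitable parameters uses $O(m^2\log^2m)$ operations and w.h.p. returns $x\in X$ with*

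$$
c^Ty_x\le(1-\varepsilon)\operatorname{val}(X)<0.
$$

**Remark 6.1.** A leader cost $c_1^Tx$ with $\|c_1\|=o(\sqrt{nm})$ changes none of these results. The ball can also be replaced by a polytope. Suppose $\mathbb B_{r'}\subseteq X\subseteq\mathbb B_r$ and $r\le r_c$, and run the algorithm with radius $r'$. Since ALG is continuous in the radius, the guarantee of Theorem 6.2 holds once $r'$ is close enough to $r$. Such polytopes have linear descriptions with $O(n)$ constraints and auxiliary variables [4].

## 7 A barrier for stable algorithms

For $r>r_c$, Algorithm 1 leaves a gap. We show that, in a range of radii, a large class of methods cannot close it.

**Definition 7.1.** An algorithm with output $\hat x\in\mathbb B_r$ is *stable* if there are constants $L_m\to0$ such that $c\mapsto\hat x$ is $L_m$-Lipschitz for every value of $(A,B,b,d)$ and of the random seed.

The running time and the dependence on the other data are unrestricted.

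**Theorem 7.1.** *Assume (A) and $2r^2\le r_*^2$. For every stable algorithm and every $\varepsilon>0$, w.h.p.*

$$
c^Ty_{\hat x}\ge-(\mathrm{ALG}+\varepsilon)\sqrt{nm}.
$$

**Proof.** Fix the seed, and fix $(A,B,b,d)$ satisfying the conclusions of Theorem 3.1. Then $\mathbb E\sup H^2\le Cn$.

(i) *Reduction to the mean.* By (4.1) and stability, w.h.p. every change of $c$ of bounded norm changes $H(\hat x(c))$ by $o(\sqrt n)$. Any two sets whose Gaussian measures are bounded below lie within bounded distance of each other. Hence $H(\hat x(c))/\sqrt n$ concentrates. By the second moment bound, it does so around its mean, and it suffices to bound this mean.

(ii) *A tree of costs.* Let $\chi(t)=\mathbb E\,\hat x(c)^T\hat x(c_t)$, where $c_t$ is a standard Gaussian vector with correlation $t$ to $c$. By the Hermite expansion, $\chi$ is continuous and nondecreasing on $[0,1]$, with values in $[0,r^2]$. Choose $0=t_0\le\dots\le t_k=1$ so that the numbers

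$$
q_j=r^2-\chi(1)+\chi(t_j)
$$

are equally spaced.

Take a rooted $N$-ary tree of depth $k$. For leaves $u,u'$, let $u\wedge u'$ be the depth of their last common ancestor. Let $c^u$ be standard Gaussian vectors with correlations $t_{u\wedge u'}$, and let $H^u$ be the corresponding fields. By the Poincaré inequality, the Gram matrix of the points $\hat x(c^u)$ is w.h.p. within $o(1)$ of $Q=(\chi(t_{u\wedge u'}))$.

Fix an $\epsilon$-net of the sphere of radius $\sqrt{\chi(1)}$. Let $\mathcal X$ be the set of tuples $(x^u)$ of net points whose Gram matrix is entrywise within $C\epsilon$ of $Q$. Apply (4.1), then (2.2) with Theorem 3.1(b), and then (4.2). This gives

$$
\mathbb EH(\hat x(c))\le\mathbb E\max_{\mathcal X}N^{-k}\sum_uG_J^u(x^u)+\big(C\sqrt\epsilon+\varepsilon_J+o(1)\big)\sqrt n, \tag{7.1}
$$

where the $G_J^u$ are copies of $G_J$ with correlations $t_{u\wedge u'}$.

(iii) *Linearization.* On this sphere, $G_J$ has covariance $\xi_J(r^2-\chi(1)+x^Tx')$. The argument lies in $[-r^2,r^2]$, where $\xi_J$ is convex because $2r^2\le r_*^2$. Put $s_j=t_j\xi_J'(q_j)$ and $S=(s_{u\wedge u'})$. For $j=u\wedge u'$, convexity gives

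$$
t_j\big[\xi_J(q_j)-\xi_J(r^2-\chi(1)+x^Tx')\big]\le s_j\,(Q_{uu'}-x^Tx').
$$

The $s_j$ increase from $s_0=0$, so $S$ is positive semidefinite. Let $g^u\in\mathbb R^n$ be Gaussian vectors with cross-covariances $S_{uu'}I_n$. Sum the last inequality over $u,u'$. It shows that the increment variances of the process in (7.1) exceed those of $N^{-k}\sum_u(g^u)^Tx^u$ by at most $O_J(\epsilon)$.

Apply (2.2), and bound the linear process by the duality of the operator and nuclear norms. The expected maximum in (7.1), divided by $\sqrt n$, is then at most

$$
N^{-k}\operatorname{tr}\big(S^{1/2}QS^{1/2}\big)^{1/2}, \tag{7.2}
$$

up to an error that vanishes as $m\to\infty$ and then $\epsilon\to0$.

(iv) *Evaluation.* Let $\Pi_j$ project onto the vectors indexed by leaves that depend only on the ancestor at depth $j$. Then

$$
S=\sum_{j\ge1}(s_j-s_{j-1})N^{k-j}\Pi_j,\qquad Q=\chi(0)N^k\Pi_0+\sum_{j\ge1}(q_j-q_{j-1})N^{k-j}\Pi_j.
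$$

The projections are nested, and $\Pi_j$ has rank $N^j$. So, up to $O_{J,k}(N^{-1/2})$, the quantity (7.2) is at most

$$
\sum_{j=1}^k\sqrt{(q_j-q_{j-1})(s_j-s_{j-1})}.
$$

This sum vanishes if $q_0=r^2$. Otherwise put $\phi_j=\phi_*(q_j)$, where $\phi_k=\phi_*(r^2)=0$. By the arithmetic-geometric mean inequality and summation by parts, the sum is at most

$$
\frac12\sum_{j=1}^k\frac{q_j-q_{j-1}}{\phi_{j-1}}+\frac12\sum_{j=1}^ks_j(\phi_{j-1}-\phi_j).
$$

Since $s_j\le\xi_J'(q_j)$ and the mesh is at most $r^2/k$, this is at most

$$
\frac12\int_0^{r^2}\frac{dq}{\phi_*}+\frac12\int_0^{r^2}\xi_J'\,d(-\phi_*)+O_J(1/k)=\mathcal P_{\xi_J}(\phi_*)+O_J(1/k).
$$

By (6.1), $\mathcal P_{\xi_J}(\phi_*)\le\mathcal P_\xi(\phi_*)=\mathrm{ALG}$. All errors are uniform in $\chi$. Let $m\to\infty$, $\epsilon\to0$, $N\to\infty$, $k\to\infty$ and $J\to\infty$, in this order. ∎

By Theorem 6.1(d), the range $r_c<r\le r_*/\sqrt2$ is nonempty when $\alpha$ is near one. In this range, under (A), every stable algorithm misses the optimal value by a fixed fraction.

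## 8 Conclusions

For Gaussian linear bilevel programs satisfying (A), we reduced the optimal value to the maximum of an explicit Gaussian field, and evaluated it when the leader chooses from a ball. An algorithm built from lower-level dual solutions reaches the level ALG in nearly linear time. This level is the global optimum exactly when $r\le r_c(\alpha)$.

Three questions remain open. The first is the regime in which $n$ is proportional to $m$. The second is the extension to inequality constraints and non-Gaussian data, which is needed to cover the generator of [15]. The third is whether an efficient algorithm that is not stable can close the gap for $r>r_c$; Theorem 7.1 does not exclude this.
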